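\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\T}{{\mathrm{T}}}

\begin{document}

\title{Exact co-sufficient replication with unknown error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Battey, Garc\'ia Rasines and Tang (2025) assess a sparse linear model by generating $k$ pseudo-replicates of the residual direction and applying Rayleigh's test. The randomisation involves the error variance. Their main theorem asserts that, under sure screening and for $k\lesssim n^{1/2}$, an estimate may be substituted without asymptotic effect. We show that the substitution changes the limiting variance, and we find the correct limit. We then prove a stronger form of the intended conclusion for a new construction. Under the postulated model its replicates are exactly independent and uniform in finite samples, for every $k$ and every design, whether or not screening succeeds. Under a false model they are close in total variation to the known-variance replicates. With $m$ residual degrees of freedom, at most $s$ of $p$ variables wrongly omitted, and noncentrality at most $\Lambda\ge m^{1/2}$, the error is at most a constant multiple of $s\log(ep/s)/m^{1/2}+\Lambda^{3/2}/m$. No exact scheme improves this rate in general. When the first term is negligible, the least possible error is $2\Phi\{(1-1/k)\Lambda^{3/2}/(8m)\}-1+o(1)$ for every non-degenerate design.

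\medskip
\emph{Some key words}: Co-sufficiency; Confidence set of models; Data fission; Rayleigh test; Refitted cross-validation; Similar test; Sparsity.
\end{abstract}

\maketitle

\section{Introduction}

When a regression has far more candidate variables than observations, many small models may fit about equally well. Cox and Battey (2017) proposed reporting all of those that survive a test of adequacy. In practice the candidates are submodels of a larger model chosen from the same data. That larger model is overfitted, so it cannot serve as the alternative in an ordinary $F$ test.

Battey, Garc\'ia Rasines and Tang (2025), henceforth BRT, avoid the comparison by working with the direction of the residual vector, which is uniform on a sphere when the postulated model is true. By adding artificial noise to the response they turn this one direction into $k$ independent ones, which cluster when the model is false. The noise has to be matched to the error variance $\sigma^2$. BRT estimate it by refitted cross-validation, and their Theorem 5.1 states that the resulting Rayleigh statistic $\hat R_n$ is related to its known-variance counterpart $R_n$ by
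\begin{equation}\label{eqBRT}
\hat R_n\stackrel{d}{=}R_n+O_p\bigl(\max\{kn^{-3/2},n^{-1/2}\}\bigr).
\end{equation}
They deduce a standard normal limit for $k\lesssim n^{1/2}$. The statement concerns a true model, and it assumes that screening loses a signal variable with probability $O(n^{-1/2})$.

This paper asks how faithfully the known-variance replicates can be reproduced when $\sigma^2$ is unknown. Substitution does not reproduce them: we show that \eqref{eqBRT} is incorrect as stated. A different use of the refitting idea gives \eqref{eqBRT} with no remainder, no restriction on $k$ and no screening assumption.

Exactness alone would be of no interest, since random directions unrelated to the data are also exact. The replicates must in addition carry the right information when the model is false. We therefore bound their distance from the known-variance replicates under false models, and determine how small any exact procedure can make it.

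\section{Related literature and summary of contributions}

\subsection{Randomised decompositions}

Splitting a normal vector of known variance by external noise is treated by Tian and Taylor (2018), Rasines and Young (2023), Neufeld et al.~(2024) and Leiner et al.~(2025). Neufeld et al.~note that a misspecified variance correlates the pieces. Dharamshi et al.~(2024) split normal samples by orthogonal rotation, and prove that a single normal vector with unrestricted unknown covariance has no non-trivial decomposition into independent parts. Battey and Reid (2026) place the BRT replicates within a general theory of induced replication. Carter (2007) studies asymptotic equivalence with unknown variance in nonparametric regression, without an exactness constraint. For independent directions, the high-dimensional theory of Rayleigh's test is due to Paindaveine and Verdebout (2016) and Cutting et al.~(2017).

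\subsection{Tests with unknown variance}

Tests of a linear model that are valid in finite samples can be obtained by sample splitting, by combining $F$ tests (Baraud et al., 2003), or by simulating residual directions (Shah and B\"uhlmann, 2018). These methods calibrate a chosen statistic but do not supply replicates. Ingster et al.~(2010) and Verzelen (2012) showed that ignorance of $\sigma^2$ affects detection rates once $s\log p$ exceeds $n^{1/2}$. One of our two lower bounds adapts their mixture argument.

Our construction has two established ingredients. One is Durbin's (1961) replacement of a sufficient statistic by an independent draw from a known distribution. The other is the idea of Fan et al.~(2012) of selecting variables on one half of the data and refitting on the other.

\subsection{Summary of contributions}

Proposition \ref{propPlug} gives the correct limit of the BRT statistic. Theorem \ref{thmMain} constructs exact replicates and bounds their error under false models, uniformly in $k$. Corollary \ref{corRay} shows that the resulting Rayleigh test has exact size and, under sparsity, asymptotically the whole known-variance power function. Theorem \ref{thmOpt} shows that the error rate is optimal among exact procedures. It also locates a transition at noncentrality of order $m^{2/3}$, where $m$ is the number of residual degrees of freedom, and gives the exact limit of the optimal error across it.

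\section{Replication with an estimated variance}

\subsection{Replicates on the co-sufficient sphere}

Let $Y\sim N(X\theta,\sigma^2I_n)$, where $X$ is a fixed $n\times p$ matrix and $\theta$ has support $\cE^*$. The columns indexed by a postulated model $\cE\subset\{1,\dots,p\}$ span a space $\cX$ of dimension $d$. Put $m=n-d$, let the columns of $U$ be an orthonormal basis of $\cX^\perp$, and write
\[
W=U^\T Y,\qquad \xi=U^\T X\theta/\sigma,\qquad \lambda=\|\xi\|^2 .
\]
Thus $W/\sigma\sim N(\xi,I_m)$, and the postulated model holds when $\lambda=0$.

Let $G_1,\dots,G_k$ be independent $N(0,I_m)$ vectors, independent of everything else, with average $\bar G$. Throughout, $k\ge2$ and $\kappa=1-1/k$. For $v\in\RR^m$ define
\begin{gather*}
V_i(v)=k^{-1/2}v+G_i-\bar G,\qquad Q_i(v)=V_i(v)/\|V_i(v)\|,\\
R(v)=\frac{\sqrt{2m}}{k}\sum_{i<j}\langle Q_i(v),Q_j(v)\rangle ,
\end{gather*}
and let $\mathbf Q(v)=(Q_1(v),\dots,Q_k(v))$. If $v\sim N(\xi,I_m)$, a covariance calculation shows that the $V_i(v)$ are independent $N(k^{-1/2}\xi,I_m)$ vectors.

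BRT add to $Y$ normal vectors $\sigma N_i$ with $\operatorname{cov}(N_i,N_j)=(k\delta_{ij}-1)I_n$, and then project and normalise. Their idealised replicates therefore have the law of $\mathbf Q(W/\sigma)$. We may take $R_n=R(W/\sigma)$ and $\hat R_n=R(W/\hat\sigma)$.

We write $P_S$ for orthogonal projection onto $S$, $\TV$ for total variation distance between laws, and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ denote positive constants, absolute unless a subscript indicates otherwise.

\subsection{The effect of estimation}

The BRT estimator uses $n_0$ prespecified observations, divided into halves. A set of variables of prescribed size is selected on each half and refitted on the other. The two residual sums of squares are added and divided by $n_0-q_0$, where $q_0$ is the sum of the two sizes. BRT take $n_0=n$ in their theory and recommend $n_0=0.6n$ in practice.

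\begin{proposition}\label{propPlug}
Suppose that the refitted designs have full column rank, that both selected sets contain $\cE^*$ with probability tending to one, that $d+q_0=o(n)$, and that $\lambda=O(n^{1/2})$. Then
\begin{equation}\label{eqPlug}
\frac{\hat R_n-\kappa\lambda/\sqrt{2m}}{\{\kappa/k+\kappa^2(1/\gamma-1)\}^{1/2}}\to_d N(0,1)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $n_0/n\to\gamma\in(0,1)$, with $k$ depending arbitrarily on $n$;
\item[(ii)] $n_0=n$, $\gamma=1$ and $k(1+d+q_0+\lambda)=o(n)$.
\end{enumerate}
If $n_0=n$, $\lambda=0$ and $k\to\infty$ at any rate, then $\hat R_n\to0$ in probability.
\end{proposition}

All proofs are in the Appendix. The null variance of $R_n$ is $\kappa$, whereas with $n_0=n$ the limiting variance of $\hat R_n$ is $\kappa/k$. This contradicts \eqref{eqBRT}, even when the selected sets are fixed supersets of $\cE^*$. For $k=2$, a nominal $5\%$ test referred to $N(0,1)$ has limiting size about $0.0005$.

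The reason is that, given $Y$, the inner product of two unnormalised replicates has mean $\|W\|^2-m\hat\sigma^2$. With $\sigma$ in place of $\hat\sigma$, the fluctuation of this quantity supplies a fraction $\kappa$ of the variance of $R_n$. With $\hat\sigma$ computed from all the data, it cancels to first order.

\begin{remark}\label{remNo}
No choice of scale estimator makes the standardised residual exactly normal while leaving Rayleigh's test any power. Suppose that a possibly randomised statistic $\tilde\sigma>0$ makes $W/\tilde\sigma$ standard normal throughout the postulated model. Then $\|W\|/\tilde\sigma$ is $\chi_m$ conditionally on $W/\|W\|$. The rest of the data, $(P_\cX Y,\|W\|)$, is complete and independent of that direction, so $\|W\|/\tilde\sigma$ is $\chi_m$ given almost every value of $Y$. The law of $R(v)$ depends only on $\|v\|$, so the power equals the size for every $\theta$.
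\end{remark}

\section{An exact construction}

\subsection{Sequential refitting}

Remark \ref{remNo} suggests rescaling different parts of the residual differently. For $w\in\RR^N$ and a subspace $S$ of dimension $r<N$, let
\begin{equation}\label{eqPsi}
\Psi(w,S)=\rho\,\frac{P_Sw}{\|w\|}+\rho'\,\frac{w-P_Sw}{\|w-P_Sw\|},
\end{equation}
where $\rho\sim\chi_N$ and $\rho'\sim\chi_{N-r}$ are drawn independently at each use. The first term retains the evidence of a signal in $S$. The second restores the length of the remaining component, which standardisation would otherwise depress when a signal is present.

Choose an $m\times m$ orthogonal matrix $O=[O_1\ O_2]$ independently of $Y$, with blocks of $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$ columns. Put
\[
W_j=O_j^\T W,\qquad X_j=O_j^\T U^\T X,\qquad \xi_j=O_j^\T\xi\qquad(j=1,2).
\]
Fix $1\le q<m_1$. A \emph{screening rule} $\hat\cE_j$ is a measurable map from $\RR^{m_j}$ to sets of at most $q$ variables, unchanged when its argument is multiplied by a positive number. It may depend on $X$, $\cE$ and $O$. Stopping the lasso path before it exceeds $q$ variables is an example.

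Let $S_2(w)$ be the span of the columns of $X_2$ indexed by $\hat\cE_1(w)$, and $S_1(w)$ the span of the columns of $X_1$ indexed by $\hat\cE_2(w)$. Compute, in this order,
\begin{equation}\label{eqScheme}
\begin{gathered}
\check W_2=\Psi\{W_2,S_2(W_1)\},\qquad
\check W_1=\Psi\{W_1,S_1(\check W_2)\},\\
\check W=O_1\check W_1+O_2\check W_2 .
\end{gathered}
\end{equation}
The proposed replicates are $\mathbf Q(\check W)$, with Rayleigh statistic $\check R_n=R(\check W)$. The second selection uses the transformed block $\check W_2$ and not $W_2$. Under the postulated model $\check W_2$ is independent of $W_1$, so the argument for exactness of the first step applies again to the second.

\subsection{Distribution theory}

The signal missed by screening is measured by
\[
b_1=\|\xi_1-P_{S_1(W_2)}\xi_1\|^2,\qquad b_2=\|\xi_2-P_{S_2(W_1)}\xi_2\|^2 .
\]
These quantities refer to the rules applied to the untransformed data, and they vanish when both selected sets contain $\cE^*\setminus\cE$. With $p'=p-|\cE|$ and $1\le s\le p'$, write
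\[
D=s\log(ep'/s).
\]
The \emph{least-squares version} of \eqref{eqScheme} takes $O$ to be Haar distributed and $q=s$. In each block it selects the $s$ variables outside $\cE$ with the smallest residual sum of squares.

\begin{theorem}\label{thmMain}
The following hold for every design, every $k\ge2$ and all screening rules.
\begin{enumerate}
\item[(i)] If $\lambda=0$, then $\check W\sim N(0,I_m)$. Hence $Q_1(\check W),\dots,Q_k(\check W)$ are independent and uniform on the sphere, and $\check R_n\stackrel{d}{=}R_n$.
\item[(ii)] For all $\theta$ and $\sigma$, both $\TV(\check W,W/\sigma)$ and $\TV\{\mathbf Q(\check W),\mathbf Q(W/\sigma)\}$ are at most
\begin{equation}\label{eqBound}
C\,(q+\lambda)^{1/2}\Bigl(\frac1{\sqrt m}+\frac\lambda m\Bigr)+C\sum_{j=1}^2\EE\min\Bigl(1,\frac{b_j}{\sqrt m}\Bigr).
\end{equation}
\item[(iii)] For the least-squares version, if $|\cE^*\setminus\cE|\le s$, the sum in \eqref{eqBound} is at most $CD/\sqrt m$.
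\end{enumerate}
\end{theorem}

The construction depends on the data only through $W/\|W\|$. Its replicates therefore remain independent and uniform under the postulated model for any spherically symmetric error vector with no atom at zero.

If screening is sure and $q=o(m)$, which are assumptions of the kind made by BRT, then \eqref{eqBound} tends to zero for $\lambda=O(m^{1/2})$. Part (iii) needs no lower bound on the non-zero coefficients and no condition on correlations between variables. Because the bound is in total variation, any test designed for known variance can be applied to $\check W$ or its replicates. Its size is unchanged, and its power changes by at most \eqref{eqBound}.

\subsection{The Rayleigh test and confidence sets of models}

Let $r_\alpha$ be the upper $\alpha$ point of the Rayleigh statistic of $k$ independent uniform directions in $\RR^m$. It depends only on $m$, $k$ and $\alpha$, so one value serves all models of a given dimension. Let $\hat\cE$ be an encompassing model obtained in any way from all the data, and let $\mathcal M$ consist of its submodels with $\check R_n\le r_\alpha$. The set $\hat\cE$ determines which models are tested and plays no part in \eqref{eqScheme}.

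\begin{corollary}\label{corRay}
For every $k\ge2$,
\[
1-\alpha-\pr(\cE^*\not\subseteq\hat\cE)\le\pr(\cE^*\in\mathcal M)\le1-\alpha .
\]
For the least-squares version, if $m\to\infty$ and $D=o(m^{1/2})$, then
\begin{equation}\label{eqPower}
\sup\Bigl|\pr(\check R_n>r_\alpha)-\Phi\Bigl\{\lambda\sqrt{\kappa/(2m)}-\Phi^{-1}(1-\alpha)\Bigr\}\Bigr|\to0,
\end{equation}
the supremum being over all $k\ge2$, all designs, all $\sigma$, and all $\theta$ with $|\cE^*\setminus\cE|\le s$. The same holds with $R_n$ in place of $\check R_n$.
\end{corollary}

\section{The limits of exact replication}

An \emph{exact scheme} is any randomised map from $Y$ to $k$ unit vectors in $\RR^m$ whose output $\mathbf Q^\circ$ is an independent uniform sample whenever $\lambda=0$. Let $\Theta(s,\Lambda)$ be the set of $(\theta,\sigma)$ with $|\cE^*\setminus\cE|\le s$ and $\lambda\le\Lambda$. Define
\[
\Delta=\inf_{\text{exact schemes}}\ \sup_{\Theta(s,\Lambda)}\TV\{\mathbf Q^\circ,\mathbf Q(W/\sigma)\},
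\]
where the scheme may depend on $X$, $\cE$, $k$, $s$ and $\Lambda$. By \eqref{eqPower}, Rayleigh's test begins to have power at $\lambda\asymp m^{1/2}$, so we take $\Lambda\ge m^{1/2}$.

\begin{theorem}\label{thmOpt}
Let $U^\T X\ne0$, $k\ge2$ and $\Lambda\ge m^{1/2}$. All quantities may depend on $m$.
\begin{enumerate}
\item[(i)] For every design and all $m$ exceeding an absolute constant,
\[
c\min\Bigl(1,\frac{\Lambda^{3/2}}m\Bigr)\le\Delta\le C\min\Bigl(1,\frac{\Lambda^{3/2}}m+\frac D{\sqrt m}\Bigr).
\]
\item[(ii)] Suppose that $p'\ge m^{1+\epsilon}$ for a fixed $\epsilon>0$, and that the columns outside $\cE$ are drawn with independent standard normal entries. With probability tending to one, the design satisfies
\[
\Delta\ge c_\epsilon\min\Bigl(1,\frac{\Lambda^{3/2}}m+\frac D{\sqrt m}\Bigr).
\]
\item[(iii)] If $D=o(m^{1/2})$, then for every sequence of designs
\[
\Delta=2\Phi\Bigl\{\Bigl(1-\frac1k\Bigr)\frac{\Lambda^{3/2}}{8m}\Bigr\}-1+o(1).
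\]
\end{enumerate}
\end{theorem}

The upper bound in (i) comes from the least-squares version of \eqref{eqScheme}, which does not use $\Lambda$. The constant in (iii) requires a refinement described in the Appendix. For the designs in (ii), exact replicates can be asymptotically indistinguishable from the known-variance ones precisely when $D=o(m^{1/2})$ and $\Lambda=o(m^{2/3})$.

The second threshold comes from Student's statistic. At noncentrality $t=\lambda^{1/2}$, its equivalent normal deviate is centred near $t-t^3/(4m)$. The pooled deviate from $k$ known-variance replicates is centred near $t-t^3/(4mk)$. An exact scheme that concealed this difference would yield a similar test more powerful than the one-sided $t$ test, which is impossible.

\section{Closing discussion}

Proposition \ref{propPlug} recalibrates the original BRT statistic at no computational cost, but the calibration is asymptotic and rests on sure screening. Under that assumption the recalibrated full-sample test is locally more powerful than the known-variance Rayleigh test, as comparison of \eqref{eqPlug} and \eqref{eqPower} shows. Theorem \ref{thmOpt} concerns the fidelity of the replicates, and makes no claim that Rayleigh's test is the best use of them.

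Construction \eqref{eqScheme} gives exact calibration at the cost of two screening fits for each model assessed. Exhaustive least squares is used only to obtain a guarantee for all designs. By \eqref{eqBound}, a cheaper rule serves asymptotically whenever the signal it misses is $o_p(m^{1/2})$. The arguments depend on spherical symmetry, and we have not addressed other regression families.

\appendix

\section{Proofs and derivations}

Write $f_r$ for the $\chi^2_r$ density. We use the inequality of Brascamp and Lieb (1976) in the following form: a density $e^{-\varphi}$ on an interval, with $\varphi''\ge1$, has variance at most one. In particular $\operatorname{var}(\chi_r)\le1$.

\subsection{An expansion of the Rayleigh statistic}

\begin{lemma}\label{lemRay}
Let $m\to\infty$, let $k\ge2$ depend arbitrarily on $m$, and let $v$ be independent of $G_1,\dots,G_k$. Put
\[
x=\frac{\|v\|^2-m}{\sqrt{2m}},\qquad \zeta=\frac{m(k-1)-\sum_i\|G_i-\bar G\|^2}{\sqrt{2m(k-1)}} .
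\]
\begin{enumerate}
\item[(a)] If $x=O_p(1)$, then $R(v)=\kappa x+(\kappa/k)^{1/2}\zeta+O_p(m^{-1/2})$.
\item[(b)] If $x\to\infty$ in probability, then so does $R(v)$.
\item[(c)] If $v\sim N(\xi,I_m)$ and $\lambda\le M\sqrt m$, the Kolmogorov distance between the law of $R(v)$ and $N(\kappa\lambda/\sqrt{2m},\kappa)$ is at most $C_Mm^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $l_i=\|V_i\|$, $h_{ij}=\langle Q_i,Q_j\rangle(1-l_il_j/m)$ and $e_i=(\sqrt m-l_i)Q_i$. Let $\bar h$ be the average of $h_{ij}$ over pairs, and let $e=k^{-1/2}\sum_ie_i$. Since $\sum_iV_i=\sqrt k\,v$ and $\sum_il_i^2=\|v\|^2+\sum_i\|G_i-\bar G\|^2$,
\begin{gather}
R':=\frac{\sqrt{2m}}{km}\sum_{i<j}\langle V_i,V_j\rangle=\kappa x+(\kappa/k)^{1/2}\zeta,\notag\\
R-R'=(m/2)^{1/2}(k-1)\bar h,\qquad R=\frac{\|v+e\|^2-m}{\sqrt{2m}}.\label{eqIdent}
\end{gather}

First let $v\sim N(0,I_m)$. All the $Q_i$ and $l_i$ are then independent. The $h_{ij}$ are centred and uncorrelated, with $\EE h_{ij}^2=2\operatorname{var}(l_1)/m^2\le2/m^2$. The $e_i$ are centred and independent, with $\EE\|e_i\|^2\le2$. In particular,
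\begin{equation}\label{eqL2}
\EE(R-R')^2\le2/m .
\end{equation}

Now condition on $\|v\|^2=y=m+\sqrt{2m}\,x$, where $|x|\le M$. Suppose that $k\ge3$, and let $I$ be a set of $\lceil k/2\rceil$ indices. Given $(V_i)_{i\in I}$, the variable $\|v\|^2$ is $1-|I|/k\ge1/3$ times a noncentral $\chi^2_m$ variable. The latter is a central $\chi^2_m$ variable plus an independent variable, so the conditional density of $\|v\|^2$ is at most $3\sup f_m$. By Bayes' formula, the law of $(V_i)_{i\in I}$ given $\|v\|^2=y$ has density at most $3\sup f_m/f_m(y)$ relative to its unconditional law. By Stirling's formula this is at most $C_M$ for large $m$.

The average of $h_{ij}$ over pairs in $I$ therefore has conditional second moment at most $C_M/(mk)^2$. The average of $e_i$ over $I$ has conditional second moment at most $C_M/k$. Averaging over $I$ and applying Jensen's inequality gives
\[
\EE\{(R-R')^2\mid\|v\|^2=y\}\le C_M/m,\qquad \EE\{\|e\|^2\mid\|v\|^2=y\}\le C_M .
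\]
By rotational invariance the same bounds hold for each fixed $v$ of that length. For $k=2$ and such a $v$, we have directly $l_i^2=m+O_p(m^{1/2})$, so that $\|e\|=O_p(1)$ and $R=R'm/(l_1l_2)=R'+O_p(m^{-1/2})$. This proves (a), and shows that $\|e\|=O_p(1)$ whenever $x=O_p(1)$.

For (b), put $\omega=v/\|v\|$ and
\[
L(v)=\langle v+e,\omega\rangle=(m/k)^{1/2}\sum_i\langle Q_i(v),\omega\rangle .
\]
For fixed $\omega$ and $G_1,\dots,G_k$, this increases with $\|v\|$. Let $v_M$ have direction $\omega$ and $x=M$, and let $e_M$ be the corresponding value of $e$. Then $L(v_M)>0$ with probability tending to one, and $L(v_M)^2\ge\|v_M+e_M\|^2-\|e_M\|^2$. By \eqref{eqIdent}, with probability tending to one,
\[
R(v)\ge\frac{L(v)^2-m}{\sqrt{2m}}\ge\frac{L(v_M)^2-m}{\sqrt{2m}}\ge R(v_M)-o_p(1).
\]
Apply (a) to $v_M$ and let $M\to\infty$.

For (c), the joint law of $(R,R')$ is unchanged if $\xi$ is given a uniformly random direction. The likelihood ratio of this mixture to $N(0,I_m)$ has second moment $\EE\exp(\lambda\langle\omega,\omega'\rangle)\le\exp\{\lambda^2/(2m)\}$, where $\omega,\omega'$ are independent uniform directions. The Cauchy--Schwarz inequality and \eqref{eqL2} give $\pr(|R-R'|>m^{-1/4})\le C_Mm^{-1/4}$. By the Berry--Esseen theorem, the independent variables $x$ and $\zeta$ are within Kolmogorov distance $C_Mm^{-1/2}$ of $N(\lambda/\sqrt{2m},1)$ and $N(0,1)$. Since $\kappa^2+\kappa/k=\kappa\ge1/2$, (c) follows.
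\end{proof}

\subsection{Proof of Proposition \ref{propPlug}}

Take $\sigma=1$, write $\varepsilon=Y-X\theta$, and list first the $n_0$ observations used for estimation. Put $E_j=\sum_{i\le j}(\varepsilon_i^2-1)$ and $a_n=\{(1+d+q_0+\lambda)/n\}^{1/2}\to0$. Then
\[
\|W\|^2=\lambda+2\langle\xi,U^\T\varepsilon\rangle+\|\varepsilon\|^2-\|P_\cX\varepsilon\|^2=m+\lambda+E_n+O_p(n^{1/2}a_n).
\]
In each half, the squared length of the projection of the error onto the refitted columns is chi-squared, because those columns were selected on the other half. The two squared lengths sum to $q_0+O_p(q_0^{1/2})$. On the event that both selected sets contain $\cE^*$, therefore,
\[
(n_0-q_0)(\hat\sigma^2-1)=E_{n_0}+O_p(q_0^{1/2}).
\]
Hence $\hat\sigma^2=1+O_p(n^{-1/2})$. As $m/(n_0-q_0)=n/n_0+O(a_n^2)$, the value of $x$ for $v=W/\hat\sigma$ is
\[
\frac{\|W\|^2-m\hat\sigma^2}{\hat\sigma^2\sqrt{2m}}=\frac{\lambda}{\sqrt{2m}}+F_n+O_p(a_n),\qquad F_n=\frac{E_n-(n/n_0)E_{n_0}}{\sqrt{2m}} .
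\]
Lemma \ref{lemRay}(a) gives
\[
\hat R_n=\kappa\lambda/\sqrt{2m}+\kappa F_n+(\kappa/k)^{1/2}\zeta+O_p(a_n),
\]
where $\zeta$ is independent of $F_n$ and asymptotically standard normal. In case (i), $F_n\to_dN(0,1/\gamma-1)$ by the central limit theorem. If $n_0=n$, then $F_n=0$, and in case (ii) also $a_n=o(k^{-1/2})$. All the assertions follow. \qed

\subsection{Proof of Theorem \ref{thmMain}}

\begin{lemma}\label{lemBlock}
Let $w\sim N(\sigma\eta,\sigma^2I_N)$ and let $S$ be a fixed subspace of dimension $r\le q$, where $1\le q<N$. Put $\ell=\|\eta\|^2$ and $b=\|\eta-P_S\eta\|^2$. If $\eta=0$, then $\Psi(w,S)\sim N(0,I_N)$. In general,
\[
\TV\{\Psi(w,S),N(\eta,I_N)\}\le C(q+\ell)^{1/2}\Bigl(\frac1{\sqrt N}+\frac\ell N\Bigr)+C\min\Bigl(1,\frac b{\sqrt N}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$. Write $A=P_Sw$, $B=w-A$, $\eta_A=P_S\eta$, $\eta_B=\eta-\eta_A$ and $\nu=N-r$.

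If $\eta=0$, then $\rho w/\|w\|$ is standard normal. Its projection onto $S$ is independent of the direction of its projection onto $S^\perp$, which is $B/\|B\|$. Giving that direction an independent $\chi_\nu$ length again produces a standard normal vector.

For the bound we may assume that $N$ exceeds an absolute constant, $q\le N/2$, $\ell\le N$ and $b\le\sqrt N$, since otherwise it is trivial.

\emph{The component in $S^\perp$.} Given $B/\|B\|$, the density $g_t(y)$ of $\|B\|$ is proportional to $y^{\nu-1}\exp(-y^2/2+ty)$, where $t=\langle\eta_B,B\rangle/\|B\|$. Its variance is at most one. Now $\int|\partial g_t/\partial t|$ is its mean absolute deviation, so $\TV(g_t,g_0)\le|t|/2$. Since $g_0$ is the density of $\rho'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqRadius}
\TV\Bigl(\rho'\frac B{\|B\|},B\Bigr)\le\frac12\bigl\{\EE\langle\eta_B,B\rangle^2\,\EE\|B\|^{-2}\bigr\}^{1/2}\le\frac12\Bigl(\frac{b^2+b}{\nu-2}\Bigr)^{1/2}.
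\end{equation}
As $b\le\ell$, this is within the claimed bound. If $r=0$ there is nothing more to prove.

\emph{The component in $S$.} Condition on $(B,\rho,\rho')$. The first term of \eqref{eqPsi} is $\phi(A)=\mu A$, where $\mu=\rho(\|A\|^2+\|B\|^2)^{-1/2}$. The map $\phi$ is a diffeomorphism of $S$ onto a ball. With $u=\|A\|^2/\|w\|^2$, its derivative $\phi'$ has eigenvalue $\mu$ with multiplicity $r-1$ and one eigenvalue $\mu(1-u)$. By a change of variables and Gaussian integration by parts, the Kullback--Leibler divergence of the law of $\phi(A)$ from that of $A$ is
\begin{align*}
&\EE\bigl\{\tfrac12\|\phi(A)-\eta_A\|^2-\tfrac12\|A-\eta_A\|^2-\log\det\phi'(A)\bigr\}\\
&\qquad=\EE\bigl\{\tfrac12(\mu-1)^2\|A\|^2+(r-1)\psi(\mu)+\psi(\mu(1-u))\bigr\},
\end{align*}
where $\psi(y)=y-1-\log y\le(y-1)^2/y$.

Now average over $(B,\rho,\rho')$, and put $\delta=N^{-1/2}+\ell/N$. Each of $\rho$ and $\|w\|$ is a $1$-Lipschitz function of a standard normal vector, and their second moments are $N$ and $N+\ell$. By Gaussian concentration, the $L^j$ norm of $\rho-\|w\|$ is at most $C_j\delta\sqrt N$. Inverse chi-squared moments bound the $L^j$ norms of $1/\rho$, $1/\|w\|$ and $1/\|B\|$ by $C_jN^{-1/2}$, for fixed $j$ and large $N$. Thus, in each fixed $L^j$,
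\begin{gather*}
\mu-1=O(\delta),\qquad \mu^{-1}=O(1),\qquad(1-u)^{-1}=O(1),\\
\|A\|^2=O(q+\ell),\qquad u=O\{(q+\ell)/N\}.
\end{gather*}
Since $|\mu(1-u)-1|\le|\mu-1|+u$, H\"older's inequality bounds the expected divergence by
\[
C\{(q+\ell)\delta^2+(q+\ell)^2/N^2\}\le C(q+\ell)\delta^2 .
\]
By Pinsker's inequality, $\Psi(w,S)$ is within $C(q+\ell)^{1/2}\delta$ of $A+\rho'B/\|B\|$ in total variation. Combine this with \eqref{eqRadius}.
\end{proof}

\emph{Part (i).} Condition on $O$, so that $W_1$ and $W_2$ are independent. By Lemma \ref{lemBlock}, $\check W_2$ is standard normal given $W_1$, and is therefore independent of $W_1$. Hence $W_1\sim N(0,\sigma^2I)$ given $\check W_2$, and the lemma shows that $\check W_1$ is standard normal given $\check W_2$.

\emph{Part (ii).} Condition on $O$ again. Lemma \ref{lemBlock}, applied given $W_1$, bounds the distance between $(W_1,\check W_2)$ and $(W_1,W_2/\sigma)$ in terms of $b_2$. Applying the second step of \eqref{eqScheme} to both pairs cannot increase the distance. By scale invariance of the screening rule, the results are
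\[
(\check W_1,\check W_2)\qquad\text{and}\qquad\bigl(\Psi\{W_1,S_1(W_2)\},\,W_2/\sigma\bigr).
\]
Lemma \ref{lemBlock}, applied given $W_2$, bounds the distance between the latter and $(W_1/\sigma,W_2/\sigma)$ in terms of $b_1$. Use $\|\xi_j\|^2\le\lambda$ and $m_j\ge m/3$, and average over $O$, to obtain \eqref{eqBound}. The randomised map $v\mapsto\mathbf Q(v)$ cannot increase the distance.

\emph{Part (iii).} We use the usual bound for sparse least squares (e.g.~Raskutti et al., 2011) and the covering argument of Baraniuk et al.~(2008).

Let $Z$ be any matrix with $p'$ columns, and let $w=Z\beta+\varepsilon$, where $\varepsilon$ is standard normal and $\beta$ has at most $s$ non-zero entries. Let $\hat\beta$ minimise the residual sum of squares among such vectors. Then $\|Z(\hat\beta-\beta)\|^2\le2\langle\varepsilon,Z(\hat\beta-\beta)\rangle$, so $\|Z(\hat\beta-\beta)\|^2\le4\max_S\|P_S\varepsilon\|^2$. Here $S$ ranges over the spaces spanned by the columns in the support of $\beta$ together with any $s$ columns. There are at most $e^D$ of them, each of dimension at most $2s$. Since $\EE\exp(\chi^2_{2s}/4)=2^s$, Jensen's inequality gives
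\begin{equation}\label{eqLS}
\EE\|Z(\hat\beta-\beta)\|^2\le32D .
\end{equation}

We may assume that $D\le\sqrt m$. Take $\beta$ to be the part of $\theta/\sigma$ outside $\cE$, and consider the same spaces for the design $U^\T X$, omitting its zero columns indexed by $\cE$. For a fixed unit vector $z$, the beta variable $\|O_1^\T z\|^2$ lies in $[3/8,5/8]$ except with probability $Ce^{-cm}$. The unit sphere of each space has a $1/4$-net of at most $9^{2s}$ points, and the norm of a quadratic form is at most twice its largest absolute value on that net. So, except with probability $Ce^D9^{2s}e^{-cm}\le C/\sqrt m$, every unit vector in these spaces satisfies $1/4\le\|O_1^\T z\|^2\le3/4$. On this event, with $\hat\beta$ fitted to $W_1/\sigma$,
\[
b_2\le\|X_2(\hat\beta-\beta)\|^2\le3\|X_1(\hat\beta-\beta)\|^2 .
\]
Apply \eqref{eqLS} given $O$, and argue symmetrically for $b_1$. \qed

\subsection{Proof of Corollary \ref{corRay}}

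The null law of the Rayleigh statistic is continuous, so by Theorem \ref{thmMain}(i) the test of $\cE^*$ has size exactly $\alpha$. This gives the coverage bounds.

By Lemma \ref{lemRay}(c), $r_\alpha/\sqrt\kappa\to\Phi^{-1}(1-\alpha)$ uniformly in $k$. It suffices to prove \eqref{eqPower} along sequences for which $\lambda/\sqrt m$ is bounded or tends to infinity. In the first case, combine Theorem \ref{thmMain}(ii), (iii) with Lemma \ref{lemRay}(c).

In the second case, $\|\xi_2\|^2\ge\lambda/4$ and $b_2\le\sqrt m$ with probability tending to one. Consequently, again with probability tending to one, the first step of \eqref{eqScheme} has
\[
\|P_{S_2}W_2\|^2\ge\sigma^2\lambda/8,\qquad\|W_2\|^2\le2\sigma^2(m+\lambda),\qquad\rho^2\ge m/4 .
\]
The two values of $\rho'^2$ sum to $m+O_p(\sqrt m)$, because $s=o(\sqrt m)$. Therefore
\[
\|\check W\|^2-m\ge\frac{m\lambda}{64(m+\lambda)}+O_p(\sqrt m),
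\]
and the right-hand side divided by $\sqrt m$ tends to infinity. By Lemma \ref{lemRay}(b) the power tends to one. The assertion for $R_n$ follows directly from Lemma \ref{lemRay}(b), (c). \qed

\subsection{Proof of the lower bounds in Theorem \ref{thmOpt}}

Let $z(T)$ be the standard normal quantile with the same tail probability as the value $T$ of a Student variable on $\nu=m-1$ degrees of freedom. It is an odd function. Wallace (1959) proved that, for $T\ge0$,
\[
\{(\nu-\tfrac12)\log(1+T^2/\nu)\}^{1/2}\le z(T)\le\{\nu\log(1+T^2/\nu)\}^{1/2}.
\]
Since $|\{y^{-1}\log(1+y)\}^{1/2}-1+y/4|\le Cy^2$ for all $y>0$, it follows that
\begin{equation}\label{eqWallace}
z(T)=T-\frac{T^3}{4m}+J(T),\qquad|J(T)|\le C\Bigl(\frac{|T|}m+\frac{|T|^5}{m^2}\Bigr),
\end{equation}
where $J$ is odd. Fix a unit vector $\omega$. For unit vectors $Q_1,\dots,Q_j$, put
\[
T_i=\frac{\sqrt\nu\,\langle Q_i,\omega\rangle}{(1-\langle Q_i,\omega\rangle^2)^{1/2}},\qquad Z_j=j^{-1/2}\sum_{i=1}^jz(T_i).
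\]
If the $Q_i$ are independent and uniform, $Z_j$ is exactly standard normal.

\begin{lemma}\label{lemScore}
Let $j\ge1$ and $m^{1/4}\le t\le Mm^{1/3}$. If the $Q_i$ are the directions of independent $N(tj^{-1/2}\omega,I_m)$ vectors, then
\[
\sup_y\Bigl|\pr(Z_j>y)-\Phi\Bigl(t-\frac{t^3}{4mj}-y\Bigr)\Bigr|\le C_M(t^2/m)^{2/3}.
\]
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Put $a=tj^{-1/2}$. Then $T_i=(a+g_i)/\varsigma_i$, where $g_i\sim N(0,1)$ and $\nu\varsigma_i^2\sim\chi^2_\nu$ are independent. Each fixed negative moment of $\varsigma_i$ is $1+O(1/m)$. By \eqref{eqWallace},
\[
z(T_i)=\frac a{\varsigma_i}+g_i-\frac{a^3}{4m}+\varrho_i,\qquad
\varrho_i=g_i\Bigl(\frac1{\varsigma_i}-1\Bigr)-\frac{T_i^3-a^3}{4m}+J(T_i).
\]
The three terms of $\varrho_i$ have $L^2$ norms at most $C_M$ times $m^{-1/2}$, $(1+a^2)/m$ and $(1+a)/m+(1+a)^5/m^2$ respectively. Each is at most $C_Mt^2/m$.

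The first term has mean zero. The second has mean at most $C_Ma/m$ in absolute value, since $\EE T_i^3=(a^3+3a)\EE\varsigma_i^{-3}$. For the third, $|\EE J(T_i)|\le C(a/m+a^5/m^2)$. This is immediate for $a\ge1$. For $a<1$ it follows by the Cauchy--Schwarz inequality from
\[
\EE J(T_i)=\EE\{J(g_i/\varsigma_i)(e^{ag_i-a^2/2}-1)\},
\]
which holds because $J$ is odd. Thus $j^{1/2}|\EE\varrho_i|\le C_M(t/m+t^5/m^2)\le C_Mt^2/m$.

Now write
\[
Z_j=t-\frac{t^3}{4mj}+\frac1{\sqrt j}\sum_ig_i+\frac tj\sum_i\Bigl(\frac1{\varsigma_i}-1\Bigr)+\frac1{\sqrt j}\sum_i\varrho_i .
\]
The first random term is standard normal. The second is independent of it, with mean $O(t/m)$ and second moment $O(t^2/m)$. By a second-order Taylor expansion of $\Phi$, it alters the distribution function by at most $Ct^2/m$. The last term has $L^2$ norm at most $C_Mt^2/m$. Chebyshev's inequality at the threshold $(t^2/m)^{2/3}$ completes the proof.
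\end{proof}

\emph{Parts (i) and (iii).} Let $\omega$ be the direction of a non-zero column of $U^\T X$. Choose $\theta$, supported on that variable, so that $\xi=t\omega$ with $t=\min(\Lambda^{1/2},Mm^{1/3})$ and $M\ge1$.

Given an exact scheme, reject when the statistic $Z_k$ of its output exceeds $y$. This is a randomised test based on $Y$, with rejection probability $1-\Phi(y)$ throughout the postulated model. By completeness it has the same null rejection probability given $(P_\cX Y,\|W\|)$. Conditionally on that statistic, the likelihood ratio for $\xi=t\omega$ increases with $\langle W/\|W\|,\omega\rangle$. By the Neyman--Pearson lemma, the power is at most that of the test $Z_1>y$ computed from the single direction $W/\|W\|$.

Apply Lemma \ref{lemScore} with $j=1$ to that test, and with $j=k$ to $\mathbf Q(W/\sigma)$. Taking $y$ midway between the two centres gives
\begin{equation}\label{eqLower}
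\Delta\ge2\Phi\{\kappa t^3/(8m)\}-1-C_M(t^2/m)^{2/3}.
\end{equation}
Since $t\ge m^{1/4}$, we have $(t^2/m)^{2/3}\le m^{-1/12}t^3/m$. The choice $M=1$ gives the lower bound in (i). Letting $m\to\infty$ and then $M\to\infty$ in \eqref{eqLower} gives the lower bound in (iii).

\emph{Part (ii).} Put
\[
s'=\min(s,\lfloor\sqrt m/2\rfloor),\qquad h=\min\{\sqrt m/2,\ \tfrac14s'\log(p'/m)\}.
\]
For large $m$, we have $h\ge s'$ and $h\ge c_\epsilon\min(\sqrt m,D)$. Define a prior as follows. The coefficient vector $\beta$ outside $\cE$ has a uniformly chosen support of size $s'$, on which it equals $\{h/(ms')\}^{1/2}$. The variance is $\sigma^2=1-h/m$. The coefficients in $\cE$ are chosen so that $P_\cX X\theta\sim N\{0,(h/m)P_\cX\}$ given $\beta$ and $X$. Then $P_\cX Y$ is standard normal in $\cX$ and independent of $(X,W)$.

Compare the resulting joint law of $(X,Y)$ with its law when $\theta=0$ and $\sigma=1$. For given $\beta$, an entry of $W$ and the corresponding row of $U^\T X$ outside $\cE$ form a normal vector with covariance $I+K_\beta$, where
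\[
K_\beta=\begin{pmatrix}0&\beta^\T\\ \beta&0\end{pmatrix}.
\]
For one row, the null expectation of the product of the likelihood ratios at $\beta$ and $\beta'$ is $\det(I-K_\beta K_{\beta'})^{-1/2}=(1-\langle\beta,\beta'\rangle)^{-1}$. If $H$ is the size of the intersection of two independent supports, one plus the chi-squared divergence is therefore
\[
\EE\Bigl(1-\frac{Hh}{ms'}\Bigr)^{-m}\le\EE e^{2hH/s'}\le\exp\Bigl(\frac{s'^2}{p'}e^{2h/s'}\Bigr)\le\exp\Bigl(\frac{s'^2}{\sqrt{p'm}}\Bigr)=1+o\Bigl(\frac{h^2}m\Bigr).
\]
The second inequality holds because a hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4).

Under the prior and the design, $\lambda$ is distributed as $h\chi^2_m/(m-h)$. It lies in $[h/2,2h]\subset[0,\Lambda]$ except with probability $Ce^{-cm}$. By Markov's inequality, with probability tending to one the design has two properties: the prior mixture of the laws of $Y$ is within $o(h/\sqrt m)$ of $N(0,I_n)$ in total variation, and the prior probability that $\lambda\notin[h/2,2h]$ is $o(h/\sqrt m)$.

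Fix such a design, and consider the event that the Rayleigh statistic is positive. By Lemma \ref{lemRay}(c), its probability under the mixture is at most $1/2+Cm^{-1/4}+o(h/\sqrt m)$ for any exact scheme. For the known-variance replicates it is at least $\Phi\{h/(4\sqrt m)\}-Cm^{-1/4}-o(h/\sqrt m)$. Hence
\[
\Delta+Cm^{-1/4}\ge ch/\sqrt m .
\]
By (i), $m^{-1/4}\le C\Delta$, so $\Delta\ge c_\epsilon\min(1,D/\sqrt m)$. Together with the lower bound in (i), this proves (ii). \qed

\subsection{Proof of the upper bounds in Theorem \ref{thmOpt}}

The upper bound in (i) is trivial if $D>\sqrt m$. Otherwise $s\le\sqrt m\le\Lambda$, and it follows from Theorem \ref{thmMain}(ii), (iii). For (iii) we need two further transformations, one removing an unknown scale and one mapping a normal vector to the sphere.

\begin{lemma}\label{lemSharp}
Let $N\to\infty$ and let $S\subset\RR^N$ have dimension $2\le r=o(N^{1/2})$. There are randomised maps $\Psi^-(\cdot,S)$ into $\RR^N$ and $\Psi^+(\cdot,S)$ into the unit sphere, the first invariant under positive scaling, with the following properties when $w\sim N(\eta,I_N)$.
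\begin{enumerate}
\item[(a)] If $\eta=0$, then $\Psi^-(w,S)$ is standard normal and $\Psi^+(w,S)$ is uniform.
\item[(b)] Suppose that $\ell=\|\eta\|^2=O(N^{2/3})$ and $b=\|\eta-P_S\eta\|^2=o(N^{1/2})$, and put $\delta=\ell/(4N)$. In total variation, $\Psi^-(w,S)$ is within $o(1)$ of $N\{(1-\delta)\eta,I_N\}$, and $\Psi^+(w,S)$ is within $o(1)$ of the direction of a $N\{(1+\delta)\eta,I_N\}$ vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the notation $A$, $B$, $\eta_A$, $\eta_B$, $\nu$ of Lemma \ref{lemBlock}, and let $y=\log(1+\|A\|^2/\|B\|^2)$. For $\eta=0$, the density of $y$ is
\[
\frac{\Gamma(N/2)}{\Gamma(r/2)\Gamma(\nu/2)}(1-e^{-y})^{r/2-1}e^{-\nu y/2}.
\]
Let $f^-$ and $f^+$ be the null densities of $\nu y$ and $Ny$. Put
\[
K=\frac{\Gamma(N/2)}{\Gamma(\nu/2)(\nu/2)^{r/2}},\qquad\varpi=(\nu/N)^{r/2}\to1 .
\]
The inequalities $ye^{-y}\le1-e^{-y}\le y$ give $f^-\le Kf_r$ and $f^+\ge K\varpi f_r$. The first implies $K\ge1$. Also $K\le1/\varpi$, because $(\log\Gamma)'(x)\le\log x$. Hence
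\[
\varpi f^-\le f_r,\qquad\varpi f_r\le f^+ .
\]

Define
\[
\Psi^-=\sqrt{a^-}\frac A{\|A\|}+\rho'\frac B{\|B\|},\qquad
\Psi^+=(1-e^{-a^+/N})^{1/2}\frac A{\|A\|}+e^{-a^+/(2N)}\frac B{\|B\|},
\]
where $\rho'\sim\chi_\nu$ is independent and $a^\pm$ are determined by an independent coin. With probability $\varpi$, take $a^-=\nu y$ and $a^+=\|A\|^2$. Otherwise draw them from the densities $(f_r-\varpi f^-)/(1-\varpi)$ and $(f^+-\varpi f_r)/(1-\varpi)$ respectively. For $\eta=0$, the variables $a^-$ and $a^+$ have densities $f_r$ and $f^+$ and are independent of the two directions. This proves (a).

For (b) we may ignore the branch of probability $1-\varpi$. Then $\Psi^-=\mu_-A+\rho'B/\|B\|$, and $\Psi^+$ is the direction of $\mu_+A+B$, where
\[
\mu_-^2=\frac\nu{\|A\|^2}\log\Bigl(1+\frac{\|A\|^2}{\|B\|^2}\Bigr),\qquad
\mu_+^2=\frac{\|B\|^2}{\|A\|^2}\bigl(e^{\|A\|^2/N}-1\bigr).
\]
We have $\|A\|^2=\ell+o_p(N^{1/2})$, $\|B\|^2=N+O_p(N^{1/2})$ and $\delta=O(N^{-1/3})$. Expansion gives
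\begin{equation}\label{eqMu}
\mu_\pm=1\pm\delta+O_p(N^{-1/2}).
\end{equation}
Given $B$, the maps $\|A\|\mapsto\mu_\pm\|A\|$ are increasing bijections of $(0,\infty)$. Their derivatives are $\nu/(\mu_-\|w\|^2)$ and $\|B\|^2e^{\|A\|^2/N}/(N\mu_+)$, and both are $1+o_p(1)$.

Put $\varepsilon=A-\eta_A$ and
\[
e_\pm=\mu_\pm A-(1\pm\delta)\eta_A-\varepsilon=(\mu_\pm-1\mp\delta)\eta_A+(\mu_\pm-1)\varepsilon .
\]
Consider the ratio of the conditional density of $\mu_\pm A$ given $B$ to the $N\{(1\pm\delta)\eta_A,I\}$ density on $S$. At the realised point its logarithm is
\[
\langle\varepsilon,e_\pm\rangle+\tfrac12\|e_\pm\|^2-(r-1)\log\mu_\pm+o_p(1).
\]
By \eqref{eqMu}, $\|e_\pm\|=O_p(N^{-1/6}+N^{-1/3}r^{1/2})=o_p(1)$. Since $\langle\varepsilon,\eta_A\rangle=O_p(N^{1/3})$ and $\|\varepsilon\|^2=r+O_p(r^{1/2})$, we have $\langle\varepsilon,e_\pm\rangle=r(\mu_\pm-1)+o_p(1)$. Also $(r-1)\log\mu_\pm=r(\mu_\pm-1)+o_p(1)$, because $rN^{-2/3}\to0$. So the logarithm is $o_p(1)$.

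For densities $f$ and $g$, $\TV(f,g)=\EE_f(1-g/f)_+$. Hence $\mu_\pm A+B$ is within $o(1)$ of $N\{(1\pm\delta)\eta_A+\eta_B,I_N\}$. The mean may be replaced by $(1\pm\delta)\eta$, because $\delta\sqrt b\to0$. Finally, by \eqref{eqRadius}, replacing the length of the $S^\perp$ component of this normal vector by $\rho'$ changes its law by $o(1)$.
\end{proof}

We now prove the upper bound in (iii). It is trivial along subsequences with $\Lambda^{3/2}/m\to\infty$. So we may assume that $\Lambda=O(m^{2/3})$, and that $k$ is either constant or tends to infinity. Take any sequence of parameters in $\Theta(s,\Lambda)$. Lemma \ref{lemSharp}(b) holds along all deterministic sequences satisfying its conditions. It therefore applies to random $(\eta,S)$, independent of the noise in $w$, for which $\ell=O(N^{2/3})$ and $b=o_p(N^{1/2})$. Below, every selected subspace is enlarged by a fixed rule to dimension $s+1$, which cannot increase $b$.

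Run the least-squares version of \eqref{eqScheme} with $\Psi^-$ in place of $\Psi$, and call the result $W^-$. The proof of Theorem \ref{thmMain}(i) shows that $W^-$ is standard normal when $\lambda=0$. In general, put $\xi^-=\{1-\lambda/(4m)\}\xi$. Since $O$ is Haar distributed,
\[
\|\xi_j\|^2/m_j=(\lambda/m)\{1+O_p(m^{-1/2})\}.
\]
The mean supplied by Lemma \ref{lemSharp}(b) for block $j$ thus differs from $O_j^\T\xi^-$ by $o_p(1)$ in norm.

By Theorem \ref{thmMain}(iii), $b_2=o_p(\sqrt m)$. Given $O$, the transformed second block may therefore be replaced, at an average cost $o(1)$ in total variation, by a $N(O_2^\T\xi^-,I)$ vector independent of $W_1$. Theorem \ref{thmMain}(iii), applied to $\xi^-$, shows that selection from this vector misses only $o_p(\sqrt m)$ of the squared length of $O_1^\T\xi^-$. The same is true of $\xi_1$, because $\lambda/m\to0$. A second application of the lemma gives
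\[
\TV\{W^-,N(\xi^-,I_m)\}\to0 .
\]
Normal laws with identity covariance and means a distance $a$ apart are at total variation distance $2\Phi(a/2)-1$. If $k\to\infty$, the exact scheme $\mathbf Q(W^-)$ therefore has error at most $2\Phi\{\lambda^{3/2}/(8m)\}-1+o(1)$, as required.

If $k$ is constant, form $V_i=V_i(W^-)$ for $i=1,\dots,k$. For each $i$ in turn, select $s$ variables by least squares, with design $U^\T X$, from the current value of the next vector in cyclic order. Then replace $V_i$ by $\Psi^+(V_i,S)$, where $S$ is the enlarged span of the selected columns. When $\lambda=0$, the vector being transformed is standard normal and independent of the others. Its replacement is therefore uniform and independent of them, and the scheme is exact.

In general the $V_i$ are initially within $o(1)$ of independent $N(\eta,I_m)$ vectors, where $\eta=k^{-1/2}\xi^-$. Inductively, up to $o(1)$ in total variation, each selection is made from an independent normal vector with mean $\{1+o(1)\}\eta$, or from the direction of such a vector. By scale invariance and \eqref{eqLS}, $b=O_p(D)=o_p(\sqrt m)$ at each step. After $k$ applications of Lemma \ref{lemSharp}(b), the output is within $o(1)$ of the directions of $k$ independent normal vectors with identity covariance and mean
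\[
\Bigl(1+\frac{\|\eta\|^2}{4m}\Bigr)\eta=\Bigl\{1-\frac{\kappa\lambda}{4m}+O\Bigl(\frac{\lambda^2}{m^2}\Bigr)\Bigr\}\frac\xi{\sqrt k}.
\]
Stack these $k$ means into one vector. Its distance from the corresponding vector for the known-variance replicates is $\kappa\lambda^{3/2}/(4m)+O(m^{-1/3})$. The error is therefore at most $2\Phi\{\kappa\lambda^{3/2}/(8m)\}-1+o(1)$. Since $\lambda\le\Lambda$, this completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 253--263.
\item Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.} 31, 225--251.
\item Battey, H., Garc\'ia Rasines, D. and Tang, Y. (2025). Post-reduction inference for confidence sets of models. arXiv:2507.10373.
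\item Battey, H. and Reid, N. (2026). Induced replication and the assessment of models. arXiv:2603.27718.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\item Carter, A. V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. \emph{Ann. Statist.} 35, 1644--1673.
\item Cox, D. R. and Battey, H. S. (2017). Large numbers of explanatory variables, a semi-descriptive analysis. \emph{Proc. Natl. Acad. Sci.} 114, 8592--8595.
\item Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. \emph{Ann. Statist.} 45, 1024--1058.
\item Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.
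\item Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika} 48, 41--55.
\item Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Statist. Soc.} B 74, 37--65.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.} 4, 1476--1526.
\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120, 135--146.
\item Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.} 25(57), 1--35.
\item Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. \emph{Bernoulli} 22, 1745--1769.
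\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\item Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Statist. Soc.} B 80, 113--135.
\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Statist.} 6, 38--90.
\item Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. \emph{Ann. Math. Statist.} 30, 1121--1130.
\end{list}}

\end{document}
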